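# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF RANDOMIZED ACTIVATION CONTROL FOR FINITE-HORIZON RESTLESS MULTI-ACTION BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Zayas-Cabán, Jasin and Wang (2019), which bounds the relative loss of *randomized activation control* (RAC) in a finite-horizon restless bandit problem. The proof uses one convex combination, one variance bound, and one tail bound per period. It needs neither linear programming duality nor concentration of the state–action counts. It gives an explicit constant and allows a budget buffer that does not depend on the numbers of states and actions. The constant is independent of the horizon when the relaxed cost per period is bounded below, a property on which the original proof also relies. An example shows that this property cannot be omitted. The argument also gives asymptotic optimality when bandits arrive at random.

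*Keywords:* Restless bandit; asymptotic optimality; finite horizon; linear programming relaxation; coupling

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B36

## 1. Introduction

We give an elementary proof of the performance guarantee for RAC, a heuristic introduced by Zayas-Cabán, Jasin and Wang (2019), henceforth ZJW. In a restless bandit problem (Whittle (1988)), many controlled Markov chains, called bandits, share a budget that limits how many can be active in each period. RAC solves a linear programming (LP) relaxation with slightly reduced budgets, draws an action for each bandit from the solution, and overrides the draws when a budget runs out. Theorem 1 of ZJW concerns a system with horizon $T$ whose population and budgets are scaled by $\theta$. It bounds the relative loss of RAC by a constant times

$$\frac{T}{\theta^d}+\sqrt{\frac{d\ln\theta}{\theta}},$$

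where $d>0$ tunes the reduction in the budgets.

Our starting point is that the theorem is about *expected* cost. If no draw is ever overridden, the expected running cost equals that of the LP solution exactly. There is therefore no need to show that the system stays near the LP trajectory. Only two kinds of fluctuation matter: those of the total number of active bandits, and those of the single count that determines the terminal penalty.

The contributions are as follows.

1. We prove the theorem, for the same control and at the same rate, from two lemmas with short direct proofs.
2. We obtain an explicit constant and need no threshold on $\theta$. The factor $6AJ^2$ in the buffer of ZJW, where $J$ counts states and $A$ counts active actions, may be replaced by 1.
3. We show that the hypothesis of ZJW must be read uniformly in time, as their proof reads it, for the constant to be independent of $T$. Without that reading the statement is false.

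Section 2 reviews earlier work. Section 3 sets out the model and its relaxation, and Section 4 defines RAC and proves the theorem, with one lemma deferred to Appendix A. Sections 5 and 6, which the proof does not use, give the example and the extension to arrivals. Section 7 concludes.

## 2. Related literature

We discuss only work that bears directly on the proof.

The argument of ZJW has two parts. Their Lemma 2 bounds the effect of reducing the budgets through LP duality. Their Lemma 3 bounds the realized cost with high probability. It splits every state–action count into binomial variables, applies Chernoff bounds in two regimes, and takes a union bound over periods, actions, current states and initial states. From ZJW we keep the LP lower bound, the division of the loss into two parts, and the coupling with a control that ignores the budgets. We replace the proofs of both parts.

Zayas-Cabán, Liang, Jasin and Wang (2023) reported an error in the duality argument and proved a corrected bound. The original paper with this corrigendum is the closest earlier work, and the only route to the quantitative theorem that we know of. We could consult only the opening of the corrigendum. As we recall it, the corrected bound has order $T\max_t\epsilon_t$ and comes from scaling down an LP solution, so we claim no priority for the estimate in Lemma 1. Comparisons of statements below refer to the 2019 text.

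The individual tools are standard. Mixing occupation measures is a basic device for constrained Markov decision processes (Altman (1999)). De Nijs *et al.* (2017) used the inequality of Hoeffding (1963) to bound the probability that independent agents, whose policies are planned under constraints in expectation, overrun a shared resource.

Other analyses do not give this theorem. Zhang and Frazier (2021) showed that RAC has an $o(N)$ optimality gap with $N$ bandits, without a rate. They, Brown and Smith (2020), and Gast *et al.* (2024) obtained $O(\sqrt N)$ gaps for other controls, through general estimates whose constants grow exponentially in $T$. Ghosh *et al.* (2023) improved the dependence on the problem parameters for a control that re-solves the LP in every period.

## 3. Fixed population model

There are states $j\in\{1,\dots,J\}$, actions $a\in\{0,\dots,A\}$ with $A\ge1$, and periods $t=1,\dots,T$. Initially $n_j$ bandits are in state $j$, and $n=\sum_j n_j\ge1$. A bandit in state $i$ that receives action $a$ costs $c_i^a\in[0,\bar c]$ and moves to state $j$ with probability $p_{ij}^a$. Given the history and the actions, these moves are independent.

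A bandit is *active* if $a\ne0$, and at most $b_t$ bandits may be active in period $t$. We fix $b>0$ with $b_t\ge b$ for all $t$; for positive integer budgets one can take $b=1$.

Let $X_j^a(t)$ be the number of bandits in state $j$ that receive action $a$ in period $t$. Let $U$ be the number whose state at time $T+1$ lies in a given set $\mathbb U$ of undesirable states. For given $\phi,m\ge0$, the total cost is

$$C=\sum_{t,a,j}c_j^aX_j^a(t)+\phi\,(U-m)^+,\qquad\text{so that}\qquad 0\le C\le K:=n(T\bar c+\phi).\tag{1}$$

A *control* is any nonanticipating, possibly randomized, rule for choosing actions. It is *feasible* if it respects the budgets almost surely. Let $V^S$ be the minimum of $\mathbb E[C]$ over feasible controls.

For a buffer $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_T)\ge\mathbf0$, let $V^D(\boldsymbol\epsilon)$ be the minimum of the convex function

$$F(x)=\sum_{t,a,j}c_j^ax_j^a(t)+\phi\Big(\sum_{j\in\mathbb U}\sum_{a,i}x_i^a(T)p_{ij}^a-m\Big)^+\tag{2a}$$

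over $x\ge0$ such that

$$\sum_ax_j^a(1)=n_j,\qquad\sum_ax_j^a(t+1)=\sum_{a,i}x_i^a(t)p_{ij}^a\quad\text{for all }j\text{ and }t<T,\tag{2b}$$

$$\sum_{a\ge1}\sum_jx_j^a(t)\le b_t-\epsilon_t\quad\text{for all }t.\tag{2c}$$

This is the linear program of ZJW, with the auxiliary variable for the positive part eliminated.

Under any control, feasible or not, the mean counts $x=\mathbb E[X]$ satisfy (2b), by conditioning on the preceding period. For the same reason, the sum inside the positive part in (2a) equals $\mathbb E[U]$. The running cost is linear, so

$$\mathbb E[C]-F(x)=\phi\big(\mathbb E[(U-m)^+]-(\mathbb E[U]-m)^+\big).$$

The difference in parentheses is nonnegative by Jensen's inequality, and is at most $\mathbb E|U-\mathbb E[U]|\le\sqrt{\operatorname{var}U}$. Hence

$$F(x)\le\mathbb E[C]\le F(x)+\phi\sqrt{\operatorname{var}U}.\tag{3}$$

**Lemma 1.** *We have $V^D(\mathbf0)\le V^S$. If $\eta\in[0,1]$ and $\epsilon_t\le\eta b_t$ for all $t$, then (2) is feasible and*

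$$V^D(\boldsymbol\epsilon)\le V^D(\mathbf0)+\eta K.$$

*Proof.* The mean counts of a feasible control satisfy (2c) with $\boldsymbol\epsilon=\mathbf0$, so (3) gives the first claim.

For the second, let $x$ attain $V^D(\mathbf0)$, and let $y$ be the mean counts of the control that never activates a bandit. Then $(1-\eta)x+\eta y$ satisfies (2b) and uses at most $(1-\eta)b_t\le b_t-\epsilon_t$ of the budget in period $t$. By convexity, (1) and (3), its value is at most $(1-\eta)F(x)+\eta F(y)\le V^D(\mathbf0)+\eta K$. □

## 4. Randomized activation control

Let $x^*$ be any optimal solution of (2), and put

$$n_j^*(t)=\sum_ax_j^{*,a}(t),\qquad q_j^a(t)=\frac{x_j^{*,a}(t)}{n_j^*(t)},$$

with $q_j^a(t)=\mathbf 1\{a=0\}$ when $n_j^*(t)=0$.

**Algorithm 1.** (*RAC, from ZJW.*) In each period $t$, visit the bandits in a prescribed order and do the following for each.

1. If its state is $j$, draw an action according to the probabilities $q_j^a(t)$.
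2. If the number of nonzero draws so far in this period, including this one, is at least $b_t$, apply action 0. Otherwise apply the action drawn.

If (2) is infeasible, we let RAC keep every bandit passive. In either case RAC is a feasible control, and we write $V^{\rm RAC}$ for its expected cost.

Lemma 1 bounds the price of the buffer. The next lemma, proved in Appendix A, quantifies its benefit.

**Lemma 2.** *If (2) is feasible, then*

$$V^{\rm RAC}\le V^D(\boldsymbol\epsilon)+\phi\sqrt n+K\sum_{t=1}^T\mathrm e^{-2\epsilon_t^2/n}.$$

Now multiply every $n_j$, every $b_t$, and $m$ by a factor $\theta>1$ for which the $\theta n_j$ are integers. A subscript $\theta$ marks quantities in the scaled system, while $n$, $b$ and $V^D(\mathbf0)$ keep their unscaled meanings. By homogeneity, $K_\theta=\theta K$ and $V_\theta^D(\mathbf0)=\theta V^D(\mathbf0)$.

**Theorem 1.** *Let $d>0$ and $\gamma\ge1$, and let $\epsilon_t=\gamma\sqrt{d\,n\,\theta\ln\theta}$ for all $t$. Put $L=n(\bar c+\phi)(2+\gamma\sqrt n/b)$. Then, for all $T$ and all $\theta>1$,*

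$$V_\theta^{\rm RAC}-V_\theta^D(\mathbf0)\le L\,T\theta\left[\frac T{\theta^d}+\sqrt{\frac{d\ln\theta}\theta}\right].\tag{4}$$

*Consequently, if $V^D(\mathbf0)\ge\kappa T$ with $\kappa>0$, then, with $M=L/\kappa$,*

$$\frac{V_\theta^{\rm RAC}-V_\theta^S}{V_\theta^S}\le M\left[\frac T{\theta^d}+\sqrt{\frac{d\ln\theta}\theta}\right].\tag{5}$$

*Proof.* Write $r=\sqrt{d\ln\theta/\theta}$ and $\eta=\epsilon_1/(\theta b)=\gamma\sqrt n\,r/b$. If $\eta\le1$, Lemmas 1 and 2 for the scaled system give

$$V_\theta^{\rm RAC}-V_\theta^D(\mathbf0)\le K_\theta\big[\eta+\theta^{-1/2}+T\theta^{-d}\big],\tag{6}$$

because $\phi\sqrt{\theta n}\le K_\theta\theta^{-1/2}$ and $\mathrm e^{-2\epsilon_t^2/(\theta n)}=\theta^{-2\gamma^2d}\le\theta^{-d}$. If $\eta>1$, then (6) follows from (1).

For $s\ge0$ we have $1-\mathrm e^{-s}\le\min\{1,s\}\le\sqrt s$. Taking $s=d\ln\theta$ and dividing by $\sqrt\theta>1$ gives

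$$\theta^{-1/2}\le\theta^{-d}+r.\tag{7}$$

Substituting (7) and $K_\theta\le n(\bar c+\phi)T\theta$ into (6) proves (4). Finally, (5) follows from $V_\theta^S\ge V_\theta^D(\mathbf0)\ge\kappa T\theta$. □

**Remarks 1.** (*Theorem 1.*)

(a) Theorem 1 of ZJW is (5) with $\gamma=6AJ^2$ and $\theta$ above a threshold $\theta^*$. Their hypothesis is that, for the optimal solution $x$ of (2) at $\boldsymbol\epsilon=\mathbf0$, the set

$$S(t)=\{(a,j):x_j^a(t)>0,\ c_j^a>0\}$$

is nonempty for every $t$. This says that $x$ pays a positive amount in each period. The least of these amounts can serve as $\kappa$, so (5) applies to every instance that they cover.

(b) The constant $M$ depends only on $n,\bar c,\phi,\gamma,b$ and $\kappa$. It is therefore independent of $d$ and $\theta$, and also of $T$ as long as one $\kappa$ serves for all horizons. ZJW use their hypothesis in this uniform sense: the last step of their proof takes $V_\theta^D(\mathbf0)$ to be of order $T\theta$. Uniformity is automatic when all costs are positive, with $\kappa=n\min_{a,j}c_j^a$. Section 5 shows that it cannot be dropped.

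(c) The proof is unchanged if the transition probabilities and the costs in $[0,\bar c]$ depend on $t$. Costs of either sign are also covered, with $\bar c$ replaced by their range, since adding a constant to every $c_j^a$ changes neither RAC nor the left-hand side of (4).

## 5. An example on the role of the horizon

We show that nonemptiness of the sets $S(t)$, without uniformity, does not give a constant independent of $T$.

Take $J=3$, $A=1$, $(n_1,n_2,n_3)=(1,0,0)$, $b_t=1$ and $\mathbb U=\varnothing$. States 2 and 3 are absorbing. From state 1, an active bandit moves to state 1 or 2 with equal probability, and a passive bandit moves to state 3. Under either action, states 1 and 3 cost 1 and state 2 costs 0.

Every feasible solution of (2) has mass at least $2^{1-t}$ outside state 2 in period $t$, so $S(t)\ne\varnothing$ for all $t$. Activating every bandit in state 1 is feasible, so $\theta\le V_\theta^D(\mathbf0)\le V_\theta^S\le2\theta$.

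Use the buffer of ZJW, for which $\gamma=54$, and take $d=2$ and $T=\theta$. With $r=\sqrt{2\ln\theta/\theta}$, the buffer is $\epsilon_t=54\theta r$. Let $\theta$ be a large integer, so that $54r<1\le\theta r$ and $\theta>\theta^*$; their threshold does not depend on $T$ here.

By (2c), RAC leaves each bandit passive in period 1 with probability at least $54r$. Such a bandit costs $T$ in total. Therefore

$$\frac{V_\theta^{\rm RAC}-V_\theta^S}{V_\theta^S}\ge\frac{54r\theta T}{2\theta}-1\ge26Tr.$$

The bracket in (5) equals $1/\theta+r\le2r$, so (5) forces $M\ge13T$. The largest admissible $\kappa$ lies between $1/T$ and $2/T$. Thus the order $1/\kappa$ of the constant in Theorem 1 cannot be improved.

## 6. Dynamic population model

Suppose that a Poisson number of bandits, with mean $\lambda_{jt}$, joins state $j$ at the start of period $t$, independently of everything else. The arrival means are added to the right-hand sides in (2b) and are also scaled by $\theta$. Let $\rho=\max\{n,\max_t\sum_j\lambda_{jt}\}$.

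**Theorem 2.** *Let $d>0$ and $\gamma\ge3$, and let $\epsilon_t=\gamma\sqrt{t\,d\,\rho\,\theta\ln\theta}$. Put $L'=2\rho(\bar c+\phi)(3+\gamma\sqrt\rho/b)$. Then, for all $T$ and all $\theta>1$,*

$$V_\theta^{\rm RAC}-V_\theta^D(\mathbf0)\le L'\,T^2\theta\left[\frac{T^{1/2}}{\theta^{d/2}}+\sqrt{\frac{d\,T\ln\theta}\theta}\right].$$

The proof is in Appendix B.

**Remark 2.** (*Theorem 2.*) Take $\gamma=12AJ^2$ and divide by $V_\theta^S\ge\theta V^D(\mathbf0)$, assumed positive. This gives the bound in Theorem 2 of ZJW with $M=L'T^2/V^D(\mathbf0)$, so RAC is asymptotically optimal for each $T$. The constant is independent of $T$ when $V^D(\mathbf0)$ has order $T^2$. This holds, for example, when costs are positive and the total arrival rates stay between two positive constants. We do not claim independence of $T$ otherwise.

## 7. Closing remarks

Inequality (6) separates the loss of RAC into the price of the buffer, the fluctuation of the terminal count, and the chance that a budget is reached. None of these terms involves the numbers of states or actions. The factor $6AJ^2$ in the original buffer comes from controlling each state–action count separately, which a bound on expected cost does not require. We have not revisited the refinements of ZJW for discounting and abandonment (their Propositions 1–3).

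## Appendix A. Proof of Lemma 2

Following ZJW, let MRAC be the control that applies every draw and ignores the budgets. Under MRAC, each bandit's action depends only on its own state and its own randomization. The trajectories of the $n$ bandits are therefore independent.

*The cost of MRAC.* Its mean counts equal $x^*$, by induction on $t$. Indeed, suppose that the expected number of bandits in each state $j$ in period $t$ is $n_j^*(t)$, as it is for $t=1$. Then $\mathbb E[X_j^a(t)]=n_j^*(t)q_j^a(t)=x_j^{*,a}(t)$, and (2b) carries the supposition to period $t+1$. Since $U$ is a sum of $n$ independent indicators, $\operatorname{var}U\le n$. Thus (3) gives

$$\mathbb E[C^{\rm MRAC}]\le V^D(\boldsymbol\epsilon)+\phi\sqrt n.\tag{8}$$

*The budgets.* Let $B_t$ be the number of active bandits in period $t$ under MRAC. It is a sum of $n$ independent indicators, and $\mathbb E[B_t]\le b_t-\epsilon_t$ by (2c). Hence

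$$\mathbb P(B_t\ge b_t)\le\mathbb P(B_t-\mathbb E[B_t]\ge\epsilon_t)\le\mathrm e^{-2\epsilon_t^2/n}\tag{9}$$

by Hoeffding's inequality. (To verify it, note that the second derivative of the log-moment generating function of an indicator is a Bernoulli variance, so is at most $1/4$. Therefore $\mathbb E[\mathrm e^{s(B_t-\mathbb E[B_t])}]\le\mathrm e^{ns^2/8}$. Now apply Markov's inequality with $s=4\epsilon_t/n$.)

*The coupling.* Run RAC and MRAC with the same draws and transitions until RAC first overrides a draw. If $B_t<b_t$ for all $t$, this never happens and the two costs agree. Otherwise $C^{\rm RAC}\le K$ and $C^{\rm MRAC}\ge0$. So

$$C^{\rm RAC}\le C^{\rm MRAC}+K\sum_{t=1}^T\mathbf 1\{B_t\ge b_t\}.$$

Take expectations and use (8) and (9). □

## Appendix B. Proof of Theorem 2

Work in the scaled system. Let $N$ be the total number of bandits, including arrivals, and let $\nu=\mathbb E[N]$. Then $\theta\le\nu\le2\rho T\theta$ and $\mathbb E[N^2]\le\nu^2+\nu\le2\nu^2$. Every realized cost is at most $N(T\bar c+\phi)$, so every expected cost is at most $K':=\nu(T\bar c+\phi)$. Inequality (3) and Lemma 1 hold with the same proofs, with $K'$ in place of $K$.

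Put $r=\sqrt{d\ln\theta/\theta}$ and $\eta=\epsilon_T/(\theta b)=\gamma\sqrt{\rho T}\,r/b$. We may assume that $r\le1$ and $\eta\le1$, since otherwise the claimed bound exceeds $K'$.

Under MRAC the mean counts are again $x^*$. By Poisson thinning, each of $U$ and $B_t$ is a sum of independent indicators and an independent Poisson variable. Hence $\operatorname{var}U\le\mathbb E[U]\le\nu$. Also $\mathbb E[B_t]\le2\rho t\theta$, so for $0\le s\le1$,

$$\mathbb E\big[\mathrm e^{s(B_t-\mathbb E[B_t])}\big]\le\exp\{\mathbb E[B_t](\mathrm e^s-1-s)\}\le\exp\{2\rho t\theta s^2\}.$$

Markov's inequality with $s=r/\sqrt{\rho t}$ gives $\mathbb P(B_t\ge\theta b_t)\le\theta^{-(\gamma-2)d}\le\theta^{-d}$.

Couple RAC and MRAC as in Appendix A, with the same arrivals. By the Cauchy–Schwarz inequality, the event that some budget is reached contributes at most $K'\sqrt{2T\theta^{-d}}$ to the expected cost of RAC. Since $\phi\sqrt\nu\le K'\theta^{-1/2}$, we obtain

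$$V_\theta^{\rm RAC}-V_\theta^D(\mathbf0)\le K'\Big[\eta+\theta^{-1/2}+\sqrt{2T\theta^{-d}}\Big].$$

The result follows from (7) and $K'\le2\rho(\bar c+\phi)T^2\theta$. □
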